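\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ax}{\ensuremath{(\mathrm{Ax})}}
\newcommand{\Cut}{\ensuremath{(\mathrm{Cut})}}
\newcommand{\I}{\Rightarrow}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rewrites}{\rightharpoonup_\Gamma}
\newcommand{\reduces}{\rightharpoonup^*_\Gamma}

\begin{document}

\title{A short proof of completeness for\\ monoidal functional dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent
  Vychodil proved that two Armstrong-like rules axiomatize entailment of
  monoidal functional dependencies, both over integral commutative partially
  ordered monoids and over complete residuated lattices. We give a short,
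  self-contained proof of both statements for arbitrary theories.
  A conjunction is interpreted by the set of conjunctions that can be added
  to it to derive one fixed consequent. The cut rule then says directly that
  the interpretation is a model, and no derived rules, closure operators, or
  embedding theorems are needed. If the theory involves finitely many
  variables, the same model is finite.
\end{abstract}

\section{Introduction}\label{sec:intro}
When values in a database are compared by degrees of similarity,
a dependency such as
\begin{align*}
  (\mathtt{AGE} \mathrel{\&} \mathtt{MILEAGE}) \I \mathtt{VALUE}
\end{align*}
can be read as an inequality: for any two cars, the aggregated similarity of
their ages and mileages is at most the similarity of their values.
The aggregation need not be idempotent, so both sides of a dependency are
multisets of attributes. Vychodil~\cite{Vy} introduced these formulas as
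\emph{monoidal functional dependencies} (MFDs). His main theorem says that
one axiom scheme and a cut rule derive exactly those MFDs which follow from
a given theory. The degrees may range either over integral commutative
partially ordered monoids or over complete residuated
lattices~\cite[Theorems 3 and 5]{Vy}.

The usual argument for Armstrong's rules~\cite{Arm} takes the greatest
consequent derivable from a given antecedent, and for MFDs there may be none.
The proof in~\cite{Vy} therefore has three stages. It derives further
inference rules to show that mutual provability is a congruence. It then
forms the quotient and equips it with an order. Finally, it embeds the
quotient into a complete residuated lattice by a result from~\cite{GJKO}.

In this paper, we fix the \emph{consequent} $B$ of the formula to be derived
from a theory $\Gamma$, and we take the degree of a multiset $E$ to be the set
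\begin{align*}
  \{C;\, \Gamma \vdash EC \I B\}.
\end{align*}
These sets form a partially ordered monoid for reasons that have nothing to do
with the inference rules, and a single application of cut shows that they give
a model of $\Gamma$. Their intersections form the required residuated lattice.
The construction is borrowed from the syntactic monoids of language theory
and the phase semantics of linear logic. Our contribution is the short route
from it to the theorem.

Sections~\ref{sec:prelim} and~\ref{sec:log} contain the definitions, and
Section~\ref{sec:compl} contains the proof. Section~\ref{sec:comput}, which is
not needed for completeness, obtains two further theorems of~\cite{Vy} from
the same construction. Section~\ref{sec:relwork} gives credits and compares
the proof with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
A \emph{commutative pomonoid} $\mathbf{L} = \langle L,\leq,\otimes,1\rangle$
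is a commutative monoid with a partial order for which $\otimes$ is monotone
in each argument. It is \emph{integral} if $a \leq 1$ for all $a \in L$.
A \emph{complete residuated lattice} is an integral commutative pomonoid whose
order is a complete lattice and which has an operation $\rightarrow$ such that
$a \otimes b \leq c$ iff $a \leq b \rightarrow c$.

Such an operation exists whenever the order is complete and $\otimes$
distributes over arbitrary suprema. Indeed, put
$b \rightarrow c = \bigvee\{a;\, a \otimes b \leq c\}$.
One implication holds by definition. The other follows from
$(b \rightarrow c) \otimes b \leq c$, which is given by distributivity.

\section{Syntax and Semantics}\label{sec:log}
The notions in this section are those of~\cite{Vy}. Let $\Var$ be
a denumerable set of variables and let $\A$ be the set of finite multisets
over $\Var$. We write $A(p)$ for the multiplicity of $p$ in $A$, and define
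$AB$ by $(AB)(p) = A(p) + B(p)$. This makes $\A$ a commutative monoid whose
neutral element is the empty multiset $\top$. A variable is identified with
the corresponding one-element multiset. An \emph{MFD} is an expression
$A \I B$ with $A,B \in \A$, and a \emph{theory} is any set of MFDs, finite
or infinite.

Let $\mathbf{L}$ be an integral commutative pomonoid. Every map
$e\colon \Var \to L$ extends uniquely to $\A$ so that $e(\top) = 1$ and
$e(AB) = e(A) \otimes e(B)$. It \emph{satisfies} $A \I B$ if $e(A) \leq e(B)$,
and it is an \emph{$\mathbf{L}$-model} of a theory $\Gamma$ if it satisfies
all members of $\Gamma$. We write $\Gamma \models A \I B$ if, for every such
$\mathbf{L}$, all $\mathbf{L}$-models of $\Gamma$ satisfy $A \I B$.

We write $\Gamma \vdash A \I B$ if $A \I B$ can be obtained from members of
$\Gamma$ by finitely many applications of the rules
\begin{align*}
  &\frac{}{EF \I F}\ \Ax, &
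  &\frac{E \I F,\quad FC \I D}{EC \I D}\ \Cut,
\end{align*}
in which $C,D,E,F$ range over $\A$. Both $B \I B$ and $E \I \top$ are
instances of \Ax.

\section{Completeness}\label{sec:compl}
In this section, $\Gamma$ is an arbitrary theory and $A \I B$ is an arbitrary
MFD. Soundness is proved in the usual way.

\begin{theorem}[soundness]\label{th:snd}
  $\Gamma \vdash A \I B$ implies $\Gamma \models A \I B$.
\end{theorem}
\begin{proof}
  Every $e$ satisfies \Ax, since $e(EF) \leq 1 \otimes e(F) = e(F)$.
  If $e$ satisfies both premises of \Cut, then $e(EC) \leq e(FC) \leq e(D)$.
  The claim follows by induction on derivations.
\end{proof}

\begin{theorem}[completeness]\label{th:cmp}
  $\Gamma \models A \I B$ iff\/ $\Gamma \vdash A \I B$.
\end{theorem}
\begin{proof}
  The if-part is Theorem~\ref{th:snd}. For the converse, put
  $U = \{C \in \A;\, \Gamma \vdash C \I B\}$. Then
  \begin{itemize}\parskip=0pt
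  \item[(a)] $B \in U$;
  \item[(b)] if $E \I F \in \Gamma$ or $F = \top$,
    then $FC \in U$ implies $EC \in U$.
  \end{itemize}
  Here (a) is \Ax, and (b) is \Cut{} with a member of $\Gamma$ or an axiom
  as its first premise.

  For $E \in \A$, let $E^\perp = \{C \in \A;\, EC \in U\}$.
  On $L = \{E^\perp;\, E \in \A\}$, let $\leq$ be reverse inclusion and put
  \begin{align}
    E^\perp \otimes G^\perp = (EG)^\perp = \{C \in \A;\, GC \in E^\perp\}.
    \label{eqn:prod}
  \end{align}
  The last expression depends on $E$ only through the set $E^\perp$, and does
  so monotonically. As $EG = GE$, the same holds for $G$. Thus $\otimes$ is
  well defined and monotone. It inherits from $\A$ its associativity,
  commutativity, and the neutral element $1 = \top^\perp$.

  Now (b) says precisely that $E^\perp \leq F^\perp$ if $E \I F \in \Gamma$ or
  $F = \top$. Hence $\mathbf{L} = \langle L,\leq,\otimes,1\rangle$ is integral,
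  and $e(p) = p^\perp$, which extends to $e(E) = E^\perp$ by~\eqref{eqn:prod},
  is an $\mathbf{L}$-model of $\Gamma$. If $e$ satisfies $A \I B$, then (a)
  gives $\top \in B^\perp \subseteq A^\perp$, so $A \in U$.
\end{proof}

For residuated lattices, we let $\perp$ act on sets of multisets.

\begin{theorem}[completeness over complete residuated lattices]\label{th:resl}
  $\Gamma \vdash A \I B$ iff, for every complete residuated lattice
  $\mathbf{K}$, all $\mathbf{K}$-models of\/ $\Gamma$ satisfy $A \I B$.
\end{theorem}
\begin{proof}
  The only-if part is a case of Theorem~\ref{th:snd}. For the if-part, keep the
  notation of the previous proof. For $X,Y \subseteq \A$, put
  $XY = \{EG;\, E \in X,\, G \in Y\}$ and
  $X^\perp = \bigcap_{E \in X} E^\perp$, the empty intersection being $\A$.
  Order $K = \{X^\perp;\, X \subseteq \A\}$ by reverse inclusion and put
  \begin{align}
    X^\perp \otimes Y^\perp = (XY)^\perp
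    = \{C \in \A;\, GC \in X^\perp \text{ for all } G \in Y\}.
    \label{eqn:prodsets}
  \end{align}
  Just as~\eqref{eqn:prod} did, this defines a commutative pomonoid
  $\mathbf{K}$ with $1 = \top^\perp$. It is integral because each $E^\perp$,
  and so each $X^\perp$, contains $\top^\perp$. Since $K$ is closed under
  arbitrary intersections, it is a complete lattice with intersections
  as suprema. The last expression in~\eqref{eqn:prodsets} preserves arbitrary
  intersections in the argument $X^\perp$, so $\mathbf{K}$ is a complete
  residuated lattice.

  Singletons $X$ and $Y$ give back $\mathbf{L}$, so $e$ is
  a $\mathbf{K}$-model of $\Gamma$. We have seen that it satisfies $A \I B$
  only if $A \in U$, that is, only if $\Gamma \vdash A \I B$.
\end{proof}

\begin{remark}\label{rem:U}
  Only the properties (a) and (b) of $U$ were used. The proof of
  Theorem~\ref{th:cmp} thus shows that if $\Gamma \models A \I B$, then $A$
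  belongs to \emph{every} subset of $\A$ with these two properties.
\end{remark}

\section{Computational Issues}\label{sec:comput}
In~\cite[Theorem 8]{Vy}, provability is characterized by rewriting, by means of
a normalization of derivations. In~\cite[Theorem 7]{Vy}, decidability for
finite theories is deduced from the finite embeddability theorem of Blok and
van Alten~\cite{BvA}. Both results also follow from the construction above.

Write $EC \rewrites FC$ whenever $E \I F \in \Gamma$ and $C \in \A$, and let
$\reduces$ be the reflexive and transitive closure of $\rewrites$.

\begin{theorem}[rewriting]\label{th:rewr}
  For any theory $\Gamma$, we have $\Gamma \vdash A \I B$ iff
  $A \reduces BD$ for some $D \in \A$.
\end{theorem}
\begin{proof}
  Let $V = \{C \in \A;\, C \reduces BD \text{ for some } D\}$. We show that
  $V$ is the set $U$ from the proof of Theorem~\ref{th:cmp}.
  Clearly $V$ has property (a). It also has property (b):
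  for $E \I F \in \Gamma$ we have $EC \rewrites FC$, and for $F = \top$ we use
  that $C \reduces BD$ implies $EC \reduces BDE$. So $U \subseteq V$ by
  Theorem~\ref{th:snd} and Remark~\ref{rem:U}. Conversely, $U$ contains every
  $BD$ by \Ax, and it is closed under backward rewriting steps by (b).
  Hence $V \subseteq U$.
\end{proof}

The next proof uses our only external result, Dickson's lemma~\cite{Di}:
for finite $k$, every subset of $\mathbb{N}^k$ has finitely many minimal
elements in the componentwise order.

\begin{theorem}[finite models]\label{th:fin}
  If only finitely many variables occur in $\Gamma$, then the algebras
  $\mathbf{L}$ and $\mathbf{K}$ constructed in Section~\ref{sec:compl}
  are finite. For finite $\Gamma$, it is decidable whether
  $\Gamma \vdash A \I B$.
\end{theorem}
\begin{proof}
  Let $R$ be the set of variables occurring in $\Gamma$ or $B$, and order $\A$
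  componentwise. By (b) with $F = \top$, the set $U$ is upward closed, so it
  consists of the multisets lying above one of its minimal elements.
  Erasing all variables outside $R$ from a derivation of $C \I B$ leaves
  a derivation from $\Gamma$ with the same final consequent. Therefore the
  minimal elements of $U$ involve only variables in $R$. By Dickson's lemma,
  their multiplicities have a common bound $m$.

  Now $C \in E^\perp$ iff some minimal $M \in U$ satisfies
  $M(p) \leq E(p) + C(p)$ for all $p \in R$. This condition is unchanged when
  each $E(p)$ is replaced by $\min(E(p),m)$. Hence $|L| \leq (m+1)^{|R|}$
  and $|K| \leq 2^{|L|}$.

  For finite $\Gamma$, search in parallel for a derivation of $A \I B$ and for
  a finite integral commutative pomonoid with values of the variables in
  $\Gamma$, $A$, $B$ that satisfy $\Gamma$ but not $A \I B$.
  By soundness, at most one search succeeds. If the first does not, then
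  $\mathbf{L}$ and $e$ show that the second does.
\end{proof}

\begin{example}
  Let $\Gamma = \emptyset$ and let $B$ consist of $n \geq 1$ copies of $p$.
  By Theorem~\ref{th:rewr}, $E^\perp = \{C;\, C(p) \geq k\}$, where
  $k = \max(n - E(p),0)$. If we identify $E^\perp$ with $k$, then $\mathbf{L}$
  is the {\L}ukasiewicz chain $0 < 1 < \cdots < n$ with
  $k \otimes l = \max(k+l-n,0)$. For the same theory, the model constructed
  in~\cite{Vy} is the infinite monoid $\A$.
\end{example}

\section{Related Work}\label{sec:relwork}
The completeness, rewriting, and decidability theorems are due to
Vychodil~\cite{Vy}. In his Lindenbaum algebra, the order is provability itself.
Its transitivity, its compatibility with products, and its independence of
representatives must therefore be obtained from the inference rules.
In our proof, the order is reverse inclusion of sets. One check that an
operation is well defined remains, but it is the identity~\eqref{eqn:prod},
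which holds for every $U \subseteq \A$ and also gives monotonicity.

Read as rewriting rules, MFDs are transitions of a Petri net.
Brown~\cite{Br} and Engberg and Winskel~\cite{EW} obtained models of linear
logic from such nets. The construction of~\cite{EW} uses sets of markings that
are downward closed under reachability. Applied to provability, it would merge
the quotient and the embedding of~\cite{Vy} into one step. One would still
have to show that provability is a preorder compatible with products, close
each product downwards, and check that the closed product is associative
and residuated.

The closest earlier work is on Girard's phase semantics~\cite{Gi}, from which
we take the symbol $\perp$. The elements of $K$ are the facts of the phase
space $\langle \A,U\rangle$, ordered in reverse, and~\eqref{eqn:prodsets} is
Girard's ``par''. Lafont~\cite{La} proved the finite model property of affine
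logic by identifying elements with the same contexts and using finite
generation of upward closed sets. Theorem~\ref{th:fin} is that argument in the
present setting; see also~\cite{BvA,GJ,OT}. In these approaches, conjunction is
interpreted by a closure of the elementwise product, such as
$(XY)^{\perp\perp}$, and one proves that the closure operator is compatible
with multiplication. For MFDs it suffices to apply $\perp$ once and reverse
the order, which removes that step. Reading a normal form of derivations off
a completeness proof, as in Theorem~\ref{th:rewr}, follows Okada's semantic
method of cut elimination~\cite{Ok}.

The same algebras are standard in language theory. Up to conventions about the
order, $\mathbf{L}$ is the ordered syntactic monoid of $U$, a notion introduced
by Sch\"utzenberger and developed by Pin~\cite{Pi}, cf.~\cite{AEP}.
Likewise, $\mathbf{K}$ is the variant of Pol\'ak's syntactic
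semiring~\cite{Po} in which infinite sets are admitted. The related syntactic
concept lattices give completeness theorems for the Lambek
calculus~\cite{Ku,Wu}. We claim no novelty for any of these constructions.

\section{Conclusion}\label{sec:concl}
Completeness of the logic of MFDs rests on two properties of the set of
antecedents from which a fixed consequent is derivable, and both are immediate
from the rules. The syntactic monoid of this set proves the theorem over
integral commutative pomonoids, and closing it under intersections proves the
theorem over complete residuated lattices. Neither step restricts the theory.
For theories in finitely many variables, both algebras are finite.

\begin{thebibliography}{99}
\footnotesize

\bibitem{AEP}
Jorge Almeida, Zolt\'an \'Esik, and Jean-\'Eric Pin, \emph{Commutative positive
  varieties of languages}, arXiv:1703.02154 (2017).

\bibitem{Arm}
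William~W. Armstrong, \emph{Dependency structures of data base relationships},
  Information Processing 74, North Holland, 1974, pp.~580--583.

\bibitem{BvA}
Willem~J. Blok and Clint~J. van Alten, \emph{The finite embeddability property
  for residuated lattices, pocrims and BCK-algebras}, Algebra Universalis
  \textbf{48} (2002), 253--271.

\bibitem{Br}
Carolyn Brown, \emph{Petri nets as quantales}, Report ECS-LFCS-89-96,
  University of Edinburgh, 1989.

\bibitem{Di}
Leonard~E. Dickson, \emph{Finiteness of the odd perfect and primitive abundant
  numbers with $n$ distinct prime factors}, Amer. J. Math. \textbf{35} (1913),
  413--422.

\bibitem{EW}
Uffe Engberg and Glynn Winskel, \emph{Petri nets as models of linear logic},
  CAAP '90, LNCS 431, Springer, 1990, pp.~147--161.

\bibitem{GJ}
Nikolaos Galatos and Peter Jipsen, \emph{Residuated frames with applications to
  decidability}, Trans. Amer. Math. Soc. \textbf{365} (2013), 1219--1249.

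\bibitem{GJKO}
Nikolaos Galatos, Peter Jipsen, Tomasz Kowalski, and Hiroakira Ono,
  \emph{Residuated Lattices: An Algebraic Glimpse at Substructural Logics},
  Elsevier, 2007.

\bibitem{Gi}
Jean-Yves Girard, \emph{Linear logic}, Theoret. Comput. Sci. \textbf{50}
  (1987), 1--102.

\bibitem{Ku}
Stepan~L. Kuznetsov, \emph{On syntactic concept lattice models for the Lambek
  calculus and infinitary action logic}, arXiv:2510.24853 (2025).

\bibitem{La}
Yves Lafont, \emph{The finite model property for various fragments of linear
  logic}, J. Symbolic Logic \textbf{62} (1997), 1202--1208.

\bibitem{Ok}
Mitsuhiro Okada, \emph{A uniform semantic proof for cut-elimination and
  completeness of various first and higher order logics}, Theoret. Comput. Sci.
  \textbf{281} (2002), 471--498.

\bibitem{OT}
Mitsuhiro Okada and Kazushige Terui, \emph{The finite model property for
  various fragments of intuitionistic linear logic}, J. Symbolic Logic
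  \textbf{64} (1999), 790--802.

\bibitem{Pi}
Jean-\'Eric Pin, \emph{A variety theorem without complementation}, Izvestiya
  VUZ Matematika \textbf{39} (1995), 80--90.

\bibitem{Po}
Libor Pol\'ak, \emph{Syntactic semiring of a language}, MFCS 2001, LNCS 2136,
  Springer, 2001, pp.~611--620.

\bibitem{Vy}
Vilem Vychodil, \emph{Monoidal functional dependencies}, arXiv:1409.0980
  (2014).

\bibitem{Wu}
Christian Wurm, \emph{Language-theoretic and finite relation models for the
  (full) Lambek calculus}, J. Log. Lang. Inf. \textbf{26} (2017), 179--214.

\end{thebibliography}

\end{document}
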